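\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cA{\mathcal A}
\def\cP{\mathcal P}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}

\begin{document}
\title{Geodesic Distances on Random Manifolds in a Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We map a closed, connected Riemannian manifold of dimension $m\ge2$ into $\R^k$ by $k$ independent copies of a smooth Gaussian process, hold $k$ fixed, and let the frequency grow. The process is assumed to have an isotropic local limit and correlations decaying at some polynomial rate, as Kostlan polynomials and random spherical harmonics do. We show that the normalised induced distance converges uniformly, in probability, to a constant $\mu_k$ times the original one, and that $\mu_k>0$ if and only if $k\ge m$. We then prove that $1-\mu_k\sim\cE k^{-2/3}$, where $\cE\in(0,\infty)$ is given by the ground state of a directed polymer. In the high frequency limit these maps therefore need of order $\eps^{-3/2}$ coordinates to preserve macroscopic geodesic distances up to a factor $1-\eps$.
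\end{abstract}
\maketitle

\section{Introduction}

Krishnan, Taylor and Adler \cite{KTA} embedded a compact Riemannian manifold in $\R^k$, using independent copies of a smooth Gaussian process as coordinates, and proved that the embedded manifolds converge to the original one as $k\to\infty$. Their proof is a law of large numbers for the metric tensor, and it takes effect only when $k$ is large compared with the complexity of the process. Likewise, the usual bounds for random projections of manifolds \cite{BW,LGG} achieve distortion $\eps$ in a dimension of order $\eps^{-2}$ times the logarithm of a normalised volume. In this paper we determine the geodesic distance in the opposite regime, where $k$ is fixed and the complexity tends to infinity.

The setup is as follows. Let $(M,g)$ be closed and connected, of dimension $m\ge2$, with distance $d_g$. Let $f^\lambda$ be a smooth centred Gaussian process on $M$ that oscillates on the scale $1/\lambda$. We assume that on this scale it approaches a stationary isotropic process $F$ on $\R^m$, and that its correlations decay like some negative power of the rescaled distance. (Section \ref{sec:prelim} has the precise conditions.) From independent copies of $f^\lambda$ we form
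\begin{equation}\label{eq:embed}
h^k_\lambda=\frac1{\lambda\sqrt k}\,(f_1^\lambda,\dots,f_k^\lambda):M\to\R^k ,
\end{equation}
normalised so that the mean of the pullback metric tends to $g$. Let $D_\lambda$ be the distance defined by the pullback metric. When $h^k_\lambda$ is an embedding, this is the geodesic distance on its image.

For fixed $k$ the metric tensor has no deterministic limit, since at each point it is asymptotically a Wishart matrix. The distance does have one. Our first result, Theorem \ref{thm:main}, is that
\[
D_\lambda\longrightarrow\mu_k\,d_g\quad\text{uniformly, in probability},\qquad\text{and}\qquad \mu_k>0\iff k\ge m,
\]
where $\mu_k$ depends only on $F$ and $k$. Thus $m$ random coordinates, although too few to immerse $M$, already reproduce its distance function up to scale. This is also the least dimension allowed for deterministic length preserving maps, which exist by a theorem of Gromov \cite[2.4.11]{Gromov}.

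Our second result, Theorem \ref{thm:law}, is that
\begin{equation}\label{eq:law}
\mu_k=1-\cE\,k^{-2/3}+o(k^{-2/3}),\qquad k\to\infty,
\end{equation}
where $\cE\in(0,\infty)$ is the optimal gain per unit time of a directed polymer whose potential is computed from $F$. For comparison, the metric tensor fluctuates by $k^{-1/2}$. The mean length of a fixed curve is multiplied by $\E\chi_k/\sqrt k=1-1/(4k)+O(k^{-2})$, where $\chi_k$ is the norm of a standard Gaussian vector in $\R^k$.\footnote{Applied to a circle, this shows that the exact unbiasedness stated in \cite[Theorem 5.2]{KTA} needs a factor depending on $k$. We do not use that result.} The intermediate exponent arises because geodesics bend towards regions where the metric is small. Moving sideways by one wavelength over a distance $T$ costs $1/T$ and gains $\sqrt{T/k}$, and the two balance at $T=k^{1/3}$.

The closest earlier work is in first passage percolation on $\R^m$. LaGatta and Wehr \cite{LW} proved a shape theorem for random Riemannian metrics with finite range of dependence. Dewan and Gayet \cite{DG} gave conditions, including a form of quasi-independence, for a random pseudometric to have a positive time constant. Our metrics may be degenerate and analytic, and their correlations need not be integrable. The exponent in \eqref{eq:law} is an instance of a prediction of Kerstein and Ashurst \cite{KA}, that disorder of small amplitude $\delta$ speeds up a front by order $\delta^{4/3}$; here $\delta=k^{-1/2}$. Mayo and Kerstein \cite{MK} derived this law, at a physical level of rigour, by reducing it to the Burgers equation with forcing that is white in time. The idea of that reduction is theirs. We know of no earlier proof of it for a random Riemannian metric.

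Section \ref{sec:prelim} sets up the model, and Section \ref{sec:conv} contains Theorem \ref{thm:main} and its proof. Section \ref{sec:poly} introduces the polymer, and Section \ref{sec:law} proves \eqref{eq:law}.

\section{Some preliminaries}\label{sec:prelim}

Throughout, $(M,g)$ is smooth, compact, connected and without boundary, and $m\ge2$. Balls $B(x,R)$ are closed, and paths are only assumed continuous unless we say otherwise. The letter $C$ denotes constants that may change from line to line.

\subsection{Gaussian processes of high frequency}
Let $F$ be a centred, stationary, isotropic Gaussian process on $\R^m$ with $C^\infty$ covariance $\cC(x)=\E F(0)F(x)$. We assume that, for some $A,\alpha>0$,
\begin{equation}\label{eq:F}
\E(\partial_1F)^2=1,\qquad |\cC(x)|\le A(1+|x|)^{-\alpha}.
\end{equation}
All derivatives of $\cC$ are bounded, so by interpolation on unit balls they all decay with exponent $\alpha/2$. After decreasing $\alpha$, we may and do assume that $\alpha<1/2$ and that every derivative of $\cC$ is $O((1+|x|)^{-\alpha})$.

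The processes $f^\lambda$ on $M$, with $\lambda\to\infty$ along a sequence, are smooth, centred and Gaussian, and satisfy two conditions.
\begin{itemize}
\item[(A1)] For any points $x_\lambda\in M$ and isometric identifications $T_{x_\lambda}M=\R^m$, the covariance of $v\mapsto f^\lambda(\exp_{x_\lambda}(v/\lambda))$ converges to that of $F$, locally uniformly with all derivatives.
\item[(A2)] $|\E f^\lambda(x)f^\lambda(x')|\le A(1+\lambda d_g(x,x'))^{-\alpha}$ whenever $\lambda d_g(x,x')\le\lambda^\alpha$.
\end{itemize}
Condition (A1) is a local limit assumption of the kind used in \cite{NS}. It implies convergence in law of the rescaled processes in $C^\infty_{\rm loc}$. Both conditions hold for Kostlan polynomials of degree $n$ on $S^m$, whose covariance is $\cos^nd_g$, with $\lambda=\sqrt n$. They hold for random spherical harmonics of degree $n$, with $\lambda=n/\sqrt m$, by the classical asymptotics of Gegenbauer polynomials. On any $M$ they hold for the normalised Gaussian sum of all Laplace eigenfunctions up to a given frequency, by the local Weyl law \cite{Hor}.

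\subsection{Induced distances}
For a smooth map $u$ from a manifold to $\R^k$, let $D_u(x,x')$ be the infimum of $\len(u\circ\gamma)$ over piecewise smooth paths $\gamma$ from $x$ to $x'$. This is a pseudometric. It is upper semicontinuous in $(u,x,x')$, with the $C^1_{\rm loc}$ topology on $u$. We write
\[
D_\lambda=D_{h^k_\lambda},\qquad h=k^{-1/2}(F_1,\dots,F_k),\qquad D=D_h,
\]
where the $F_i$ are independent copies of $F$, and we define
\begin{equation}\label{eq:mu}
\mu_k=\inf_{L>0}L^{-1}\,\E D(0,Le_1).
\end{equation}
The straight segment shows that $\mu_k\le\E\chi_k/\sqrt k<1$.

\begin{lemma}\label{lem:soft}
Fix $k\ge1$.
\begin{itemize}
\item[(a)] $D_\lambda\le Y_\lambda\, d_g^{1/2}$ on $M\times M$, for random variables with $\limsup\E Y_\lambda<\infty$.
\item[(b)] $L^{-1}\sup_{x,x'\in B(0,L)}\big|D(x,x')-\mu_k|x-x'|\big|\to0$ in probability as $L\to\infty$.
\item[(c)] $\limsup\E D_\lambda(x,x')\le\mu_kd_g(x,x')$ for all $x,x'\in M$.
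\end{itemize}
\end{lemma}

\begin{proof}
The gradient of $D_\lambda(x,\cdot)$ is bounded almost everywhere by $|dh^k_\lambda|$, whose moments are bounded by (A1). Morrey's inequality with exponent $2m$ gives (a).

The process $F$ is mixing. By Kingman's theorem and isotropy, $L^{-1}D(Lx,Lx')\to\mu_k|x-x'|$ in probability for fixed $x,x'$. The proof of (a) applies to these rescaled distances on the unit ball and makes the convergence uniform. This is (b).

For (c), fix $L$ and cut a minimising geodesic into pieces of length $L/\lambda$ and a shorter remainder. For the endpoints of a piece, $\lambda D_\lambda$ is at most the rescaled length of the image of the piece, which is bounded in $L^2$. By (A1) and upper semicontinuity its mean is at most $\E D(0,Le_1)+o(1)$, uniformly over the pieces. Sum, and take the infimum over $L$.
\end{proof}

\section{Convergence of Gaussian manifolds in a fixed dimension}\label{sec:conv}

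\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $m\ge2$, and assume \eqref{eq:F}, {\rm(A1)} and {\rm(A2)}. For every fixed $k\ge1$,
\[
\sup_{x,x'\in M}\big|D_\lambda(x,x')-\mu_k\,d_g(x,x')\big|\longrightarrow0
\]
in probability as $\lambda\to\infty$. Moreover, $\mu_k>0$ if and only if $k\ge m$.
\end{theorem}

In particular, the Gromov--Hausdorff limit in probability of $(M,D_\lambda)$ is $(M,\mu_k^2g)$ if $k\ge m$, and is a point if $k<m$.

The difficulty is the lower bound, since rare regions where the metric is small might link up into a shortcut. We first reduce this problem to an estimate at a single finite scale.

\subsection{Sums along chains}
In this subsection $(X,d)$ is either $\R^m$, with the map $h$ above, or $M_\lambda=(M,\lambda^2g)$ for large $\lambda$, with $h=\lambda h_\lambda^k$.

Fix $r\in(0,1/2)$. A \emph{chain} with $j\ge0$ steps is a sequence $x_0,\dots,x_j$ in which consecutive points are at distance $1$ and any two points are at distance at least $r$. A \emph{weight} assigns to each step a number $\psi(x,x')$, which is a $\Lambda$-Lipschitz function of $h|_{B(x,2)}$ for the norm $\|h\|_{C^N}=\max_{|\nu|\le N}\sup|\partial^\nu h|$. We require that $\Lambda\ge1$, that $\psi$ is bounded when $h=0$, and that $N=0$ if $X=M_\lambda$. Given $a\ge0$, put
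\[
Z_n(x)=\sup\Big\{a\,d(x_0,x_j)+\sum_{i=1}^j\psi(x_{i-1},x_i)\Big\},\qquad z_n=\frac1n\sup_{x\in X}\E Z_n(x),
\]
where the first supremum is over chains with $j\le n$ and $x_0\in B(x,1)$. Here $n$ and $n_0$ always denote powers of two, and $\beta=\alpha/(8m)$.

The next lemma passes between scales by means of concentration, a device familiar from lattice first passage percolation \cite{Kesten}.

\begin{lemma}\label{lem:double}
There is a constant $C$, independent of $k,r,a,\Lambda,\lambda$ and $n_0$, such that $\bar z=z_{n_0}+C\Lambda r^{-m}n_0^{-\beta}$ satisfies
\[
z_n\le\bar z,\qquad \P\{Z_n(x)>n\bar z\}\le\exp(-n^{2\beta})
\]
for all $x$ and all $n\ge n_0$. On $M_\lambda$ we require $n\le\lambda^{\alpha/2}$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector in the Cameron--Martin space of $h$, and fix a chain with at most $n$ steps. Then $\sum_i\|u\|_{C^N(B(x_i,2))}=\ell(u)$ for a linear functional of the form $\ell(u)=\sum_i\langle v_i,\partial^{\nu_i}u(p_i)\rangle$, with $|v_i|=1$ and $p_i\in B(x_i,2)$. Hence
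\[
\ell(u)^2\le\Var\ell(h)\le C\sum_{i,i'}(1+d(x_i,x_{i'}))^{-\alpha}\le Cr^{-m}n^{2-4\beta}.
\]
The last step holds because at most $Cr^{-m}n^{1/2}$ points of the chain lie within distance $n^{1/(2m)}$ of a given one. So $Z_n(x)$ is Lipschitz in Cameron--Martin directions, with constant $\sigma_n=C\Lambda r^{-m}n^{1-2\beta}$, and has Gaussian concentration on that scale.

Splitting a chain after $n$ steps gives $Z_{2n}(x)\le Z_n(x)+\max_pZ_n(p)$, where $p$ runs over a $1$-net of $B(x,n+1)$ with at most $Cn^m$ points. Therefore $z_{2n}\le z_n+C\sigma_n\sqrt{\log 2n}/n$. Summing over powers of two gives the first claim. Concentration at the level $\sqrt2\sigma_nn^\beta$ gives the second, after increasing $C$.
\end{proof}

We draw two consequences. For the first, take $X=\R^m$, $a=0$ and $\psi(x,x')=w(x)$, where $w\ge0$ is stationary, and call $\limsup z_n$ the \emph{rate} of $w$. If $\E\sup_{B(0,1)}w\le\delta\le1$, then $z_{n_0}\le Cn_0^m\delta$. Choosing $n_0$ of order $\delta^{-1/(2m)}$, we find
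\begin{equation}\label{eq:rate}
\text{rate of }w\ \le\ C\Lambda r^{-m}\delta^{\kappa},\qquad\kappa=\beta/(2m).
\end{equation}

For the second we need a substitute for length that is Lipschitz in $h$. For a path $\eta$ in $\R^k$ and an integer $J\ge1$, let
\[
V_J(\eta)=\sup_{t_0\le\dots\le t_J}\sum_{i=1}^J|\eta(t_i)-\eta(t_{i-1})|.
\]
Then $V_1=\diam$, and $V_J$ increases to $\len$. Let $\tau(x,x')$ be the infimum of $V_J(h\circ\gamma)$ over paths in $B(x,1)$ from $B(x,r)$ to $x'$. It is $2J$-Lipschitz in $h$ for the supremum norm.

\begin{lemma}\label{lem:crit}
Let $1\le b\le2$, $c>0$ and $\psi=c-b\tau$. There is a constant $C_0$, independent of $k$ and of all these parameters, with the following property. If on $\R^m$ we have
\begin{equation}\label{eq:crit}
z_{n_0}+C_0Jr^{-m}n_0^{-\beta}<c
\end{equation}
for some $n_0$, then $b\mu_k\ge a$. Under {\rm(A1)} and {\rm(A2)} it also follows that $bD_\lambda\ge a\,d_g-o(1)$ on $M\times M$, with probability tending to one.
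\end{lemma}

\begin{proof}
A path $\gamma$ determines a chain as follows. Let $x_0$ be its starting point. Given $x_i$, wait for the last visit to $B(x_i,r)$, and let $x_{i+1}$ be the first later point at distance $1$ from $x_i$. Stop if there is no such point. The final point $x_j$ is within distance $1$ of the end of $\gamma$, and $\len(h\circ\gamma)\ge\sum_i\tau(x_{i-1},x_i)$.

Suppose that $Z_n\le cn$ at all points of a $1$-net of a region containing $\gamma$. Cut the chain into $\lceil j/n\rceil$ blocks of at most $n$ steps, and add the resulting inequalities. The term $cj$ cancels, leaving
\begin{equation}\label{eq:block}
b\len(h\circ\gamma)\ge a\,d(x_0,x_j)-cn .
\end{equation}
On $\R^m$ we apply this to paths from $0$ stopped on leaving $B(0,L)$, with $n$ of order $\sqrt L$. By \eqref{eq:crit}, Lemma \ref{lem:double} and a union bound, the supposition holds with probability tending to one. Hence $b\mu_k\ge a$.

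On $M_\lambda$ the same argument applies to all paths, with $n$ of order $\lambda^{\alpha/2}$, once we know that $\limsup_\lambda z_{n_0}$ is at most its Euclidean value. To see this, use normal coordinates at any points $x_\lambda$. By (A1) and Skorokhod's theorem we may assume that the maps $h$ converge locally uniformly, almost surely. Any sequence of chains with at most $n_0$ steps has a subsequence converging to a Euclidean chain. For each step, the exponential map composed with a suitable linear isometry identifies the paths admissible for $\tau$ with those of the limiting step, and this identification tends uniformly to the identity. So the weights converge, and $\limsup Z_{n_0}(x_\lambda)\le Z_{n_0}(0)$. Since $0\le Z_{n_0}\le(a+c)n_0$, the inequality passes to expectations.
\end{proof}

\subsection{Two local lemmas}
The hypothesis $k\ge m$ enters only through the following estimate.

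\begin{lemma}\label{lem:small}
Let $k\ge m$. For each $p$ there are $C$ and $N\ge1$ such that, for all $s,\delta\in(0,1]$,
\[
\P\{\text{some path $\gamma$ in $B(0,3)$ has $\diam\gamma\ge s$ and $\diam h(\gamma)\le\delta$}\}\le Cs^{-N}\delta^p .
\]
\end{lemma}

\begin{proof}
Fix an integer $q\ge2(p+m)$. We claim that if $x_0,\dots,x_q\in B(0,3)$ are $s/q$-separated, then the least eigenvalue of the covariance matrix of $(F(x_i))$ is at least a constant times a power of $s$.

Restrict the spectral measure to a compact annulus of positive mass that avoids $0$. This decreases the matrix and makes it analytic in the points. If it were singular at distinct points, a nontrivial sum $\sum a_je^{i\xi\cdot x_j}$ would vanish on a sphere $|\xi|=R>0$. Choose orthonormal $e,e'$ with the numbers $e\cdot x_j$ distinct. By analytic continuation the sum vanishes at $\xi=R(e'\cosh t-ie\sinh t)$ for all $t$. This is impossible, because one term dominates as $t\to\infty$. The claim now follows from the {\L}ojasiewicz inequality for the determinant. In particular, $(h(x_i)-h(x_0))_{1\le i\le q}$ has density at most $Cs^{-N}$ for some $N$.

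A path of diameter at least $s$ contains points with $|x_i-x_0|=is/q$ for $0\le i\le q$. The set of such configurations has a $\delta$-net of size $C\delta^{-m-(m-1)q}$. Outside an event of probability $O(\delta^p)$ we have $|dh|\le\delta^{-1/(2k)}$ on $B(0,3)$. The event of the lemma then forces $\max_i|h(x_i)-h(x_0)|\le C\delta^{1-1/(2k)}$ at some configuration of the net. This has probability at most
\[
Cs^{-N}\delta^{(k-1/2)q-m-(m-1)q}\le Cs^{-N}\delta^{q/2-m}\le Cs^{-N}\delta^p.\qedhere
\]
\end{proof}

When $k<2m$ the map $h$ need not be an immersion, and a path with a short image could be very irregular. The next lemma shows that such paths are not shorter than smooth ones. Its decomposition follows the idea of A.\,P.~Morse's lemma on critical sets \cite{Morse}.

\begin{lemma}\label{lem:gap}
Let $u:B(0,2)\to\R^k$ be smooth, and suppose that for some $\delta,N>0$
\begin{equation}\label{eq:holder}
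\diam u(\gamma)\ge\delta(\diam\gamma)^N\quad\text{for every path }\gamma.
\end{equation}
Let $J\to\infty$ along a sequence, let $u_J\to u$ in $C^1(B(0,2))$, and let $\gamma_J:[0,1]\to B(0,1)$ be paths. Then
\[
\liminf\big[V_J(u_J\circ\gamma_J)-D_{u_J}(\gamma_J(0),\gamma_J(1))\big]\ge0 .
\]
\end{lemma}

\begin{proof}
We first show, by induction on dimension, that each submanifold $\Sigma$ of the open ball is a countable union of submanifolds on which $u$ is an immersion. Dimension zero is trivial. Suppose that $u|_\Sigma$ has rank $q<\dim\Sigma$ at $p$. Choose coordinates on $\Sigma$ near $p$ whose first $q$ members are components of $u$. Then $\partial_{q+1}u=0$ at every nearby point of rank $q$. By \eqref{eq:holder}, applied to a coordinate line, $\partial_{q+1}^ju_i(p)\ne0$ for some component $u_i$ and some $j\ge2$. So every point of rank $q$ near $p$ lies on one of the hypersurfaces
\[
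\{\partial_{q+1}^lu_i=0,\ \partial_{q+1}^{l+1}u_i\neq0\},\qquad1\le l<j.
\]
Countably many hypersurfaces thus cover the points where $u|_\Sigma$ is not an immersion, and the induction is complete.

Fix $\eps>0$. Taking small coordinate balls in these submanifolds, we cover $B(0,1)$ by countably many compact sets $E_i$ such that
\begin{equation}\label{eq:pieces}
D_u(x,x')\le(1+\eps)|u(x)-u(x')|,\qquad x,x'\in E_i .
\end{equation}

Now pass to a subsequence realising the lower limit. We may assume that $V_J(u_J\circ\gamma_J)$ converges to a finite number $V$. For fixed $s>0$ and large $J$, each subarc of $\gamma_J$ of diameter at least $s$ has an image of diameter at least $\delta s^N/2$. The number of disjoint subarcs of this kind is therefore bounded in $J$. This is the classical criterion for compactness of curves (see \cite[Section 2]{AB}). After reparametrisation, a subsequence converges uniformly to a path $\gamma$. For each fixed $J_0$ we have $V_{J_0}(u\circ\gamma)\le V$, and so $\ell=\len(u\circ\gamma)\le V$.

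By \eqref{eq:holder}, $\gamma$ is constant on every interval on which $u\circ\gamma$ is constant. We can therefore parametrise $\gamma$ continuously on $[0,\ell]$ by the arc length of $u\circ\gamma$. The function $\phi(t)=D_u(\gamma(0),\gamma(t))$ is continuous, and by \eqref{eq:pieces} it is $(1+\eps)$-Lipschitz on each set $\gamma^{-1}(E_i)$. Making these sets disjoint, we see that the range of $\phi$ has measure at most $(1+\eps)\ell$. The range contains $[0,\phi(\ell)]$ and $\eps$ is arbitrary, so $\phi(\ell)\le V$. Upper semicontinuity of $D_u$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Suppose first that $k<m$. Besicovitch's inequality \cite{Bes} says that the volume of a Riemannian cube is at least the product of the $m$ distances between opposite faces. Apply it on $[0,L]^m$ to the pullback metric of $h$ plus $\delta$ times the Euclidean metric. The volume tends to zero with $\delta$, because $dh$ has rank less than $m$. So some two opposite faces are at $D$-distance zero, and Lemma \ref{lem:soft}(b) gives $\mu_k=0$. The convergence follows from parts (a) and (c) of that lemma.

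Now let $k\ge m$ and $\eps\in(0,1)$. We shall verify \eqref{eq:crit} for small $r$ and suitable $J$, with
\[
b=1+\eps,\qquad c=r^{1/2},\qquad a=\mu_k+c .
\]
Take $p=(4m+9)/\kappa$, and let $N$ be given by Lemma \ref{lem:small}. For $j\ge1$ put $\delta_j=r^{1/4}2^{-(j-1)N}$, and let $\omega_j(x)$ be the infimum of $\diam h(\gamma)$ over paths in $B(x,2)$ of diameter at least $2^{-j}$. Consider the weights
\[
w_j(x)=\big(2-\omega_j(x)/\delta_j\big)_+,\qquad v_j(x)=\big(\|h\|_{C^j(B(x,2))}-K_j\big)_+ .
\]
By \eqref{eq:rate} and Lemma \ref{lem:small}, the rate of $w_j$ is at most
\[
Cr^{-m}\delta_j^{-1}(2^{jN}\delta_j^p)^\kappa\le Cr^22^{-j}.
\]
We take $K_1=r^{-1/4}$. Gaussian tails and \eqref{eq:rate} show that $v_1$ has rate at most $r^2$ for small $r$. For $j\ge2$ we take $K_j$ so large that $v_j$ has rate at most $r^22^{-j}$.

Call $x$ \emph{good} if $v_j(x),w_j(x)<1$ for all $j\le J$. For a suitable deterministic $J$, every path $\gamma$ in the unit ball about a good point satisfies
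\[
V_J(h\circ\gamma)\ge D(\gamma(0),\gamma(1))-r .
\]
Otherwise there would be a counterexample $(u_J,\gamma_J)$ on $B(0,2)$ for every $J$. The conditions on the $v_j$ give a subsequence of $u_J$ converging in $C^\infty$. The conditions on the $w_j$ show that the limit satisfies \eqref{eq:holder}. This contradicts Lemma \ref{lem:gap}.

If $x$ is good, it follows that $\tau(x,x')\ge D(x,x')-Cr^{3/4}$. Also $\tau(x,x')\ge\omega_1(x)\ge r^{1/4}$. For small $r$ these bounds give $b\tau(x,x')\ge D(x,x')+2c$. If $x$ is not good, we use $\tau\ge0$ and $D(x,x')\le C(K_1+v_1(x))$. In either case,
\[
2c-b\tau(x,x')\le-D(x,x')+Cr^{-1/4}\sum_{j\le J}(v_j+w_j)(x).
\]
Sum this along a chain, using the triangle inequality for $D$ and the fact that the distance between the endpoints is at most the number of steps. By Lemma \ref{lem:soft}(b) and bounded convergence,
\[
\E\sup_{x,x'\in B(0,n+1)}\big(\mu_k|x-x'|-D(x,x')\big)=o(n).
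\]
Hence $\limsup z_n\le Cr^{7/4}<c$, and \eqref{eq:crit} holds for large $n_0$.

Lemma \ref{lem:crit} now gives $(1+\eps)\mu_k\ge\mu_k+c$, so $\mu_k>0$. It also gives $D_\lambda\ge\mu_kd_g/(1+\eps)-o(1)$ with probability tending to one. Since $\eps$ is arbitrary, this and Lemma \ref{lem:soft}(c) imply convergence in probability at each pair of points. Lemma \ref{lem:soft}(a) makes the convergence uniform. \qed

\section{Directed polymers and Gaussian approximation}\label{sec:poly}

From here on we work on $\R^m$ and let $k\to\infty$. Constants do not depend on $k$. An event holds \emph{overwhelmingly} if it fails with probability $O(k^{-p})$ for every $p$.

\subsection{The potential}
Write points as $(t,y)\in\R\times\R^{m-1}$, and write the pullback metric as $\mathrm{Id}+H$, so that $H_{ab}=k^{-1}\sum_i\partial_aF_i\,\partial_bF_i-\delta_{ab}$. Put $T=k^{1/3}$ and
\[
W_k(s,y)=-\frac T2\int_0^{Ts}\big(H_{11}(t,y)-H_{11}(t,0)\big)\,dt .
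\]
For $I=[s_0,s_1]$ let $W_k(I,y)=W_k(s_1,y)-W_k(s_0,y)$. Gradients of $W_k$ are taken in $y$. With $\rho=-\partial_1^2\cC$, define
\begin{equation}\label{eq:Gamma}
\Gamma(y)=\int_\R\big(\rho(t,0)^2-\rho(t,y)^2\big)\,dt .
\end{equation}
For example, in the Kostlan case $\cC(x)=e^{-|x|^2/2}$ and $\Gamma(y)=\frac34\sqrt\pi\,(1-e^{-|y|^2})$. Let $W$ be the centred Gaussian process with
\[
\E\, W(s,y)W(s',y')=\tfrac12\min(s,s')\big(\Gamma(y)+\Gamma(y')-\Gamma(y-y')\big).
\]
It has independent increments in $s$ and stationary increments in $y$. The next lemma shows that these definitions make sense even when $\rho^2$ is not integrable.

\begin{lemma}\label{lem:cov}
The integral \eqref{eq:Gamma} converges, and the covariance of $W_k$ converges to that of $W$. For $R\ge1$, the covariances of $\nabla W_k$ and $\nabla W$ differ by at most $CR^3T^{-2\alpha}$ on $[0,R]\times B(0,R)$. Furthermore,
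\begin{equation}\label{eq:var}
\Var\big(W_k(I,y)-W_k(I,y')\big)\le C|I|\,|y-y'|^{1-2\alpha},\qquad \Var\partial_y^\nu W_k(I,y)\le C_\nu|I|\quad(|\nu|\ge1).
\end{equation}
The same bounds hold for $W$, and $\E|\nabla W(1,0)|^2>0$.
\end{lemma}

\begin{proof}
Isotropy gives $t\nabla_y\cC=y\,\partial_t\cC$. For $|t|\ge1$ it follows that $\nabla_y\rho$ and $\nabla_y^2\rho$ are $O((1+|y|^2)|t|^{-1-\alpha})$. The first two $y$-derivatives of $\rho^2$ are thus $O((1+|y|^2)(1+|t|)^{-1-2\alpha})$, and $\Gamma$ is well defined. Since $(\partial_1F)^2$ has covariance $2\rho^2$ and $T^3=k$,
\[
\E\,\nabla W_k(s,y)\otimes\nabla W_k(s',y')=-\frac1{2T}\int_\R\nabla_y^2(\rho^2)(t,y-y')\,\big|[0,Ts]\cap[t,t+Ts']\big|\,dt .
\]
The length of the intersection differs from $T\min(s,s')$ by at most $\min(|t|,TR)$. This gives the stated rate. Integrating from $y=y'=0$ gives convergence of the covariance of $W_k$ itself.

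Let $\pi$ be the spectral measure of $F$, and let $\pi_1=\xi_1^2\pi$. The spectral measure of $(\partial_1F)^2$ is $2\pi_1*\pi_1$. It is dominated by $2\sigma$, where $\sigma=(|\xi|^2\pi)*(|\xi|^2\pi)$ is rotation invariant and has all moments. The Fourier transform of $\sigma$ is $(\Delta\cC)^2$, so testing against a Gaussian kernel gives $\sigma(B(0,u))\le Cu^{2\alpha}$ for all $u>0$.

On the sphere $|\xi|=u$, the set $\{|\xi_1|\le v\}$ has normalised measure at most $Cv/u$. The average over this sphere of $|\int_{TI}e^{it\xi_1}dt|^2\le\min(T^2|I|^2,4\xi_1^{-2})$ is therefore at most $CT|I|/u$. So the two variances in \eqref{eq:var} are bounded by
\[
C|I|\int\frac{\min(1,|\xi|^2|y-y'|^2)}{|\xi|}\,d\sigma\qquad\text{and}\qquad C|I|\int|\xi|^{2|\nu|-1}d\sigma .
\]
Summing over dyadic annuli proves \eqref{eq:var}. The bounds pass to $W$, the second by way of finite differences. In particular $W$ has a version that is smooth in $y$, with derivatives continuous in $(s,y)$.

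Finally, choose a bounded set $U$ with $\pi_1(U)>0$ on which $\xi_2$ is bounded below by a positive constant. Cut it into $O(T)$ slabs of width $1/T$ in $\xi_1$, and pair each slab with its reflection under $\xi_1\mapsto-\xi_1$. By Cauchy--Schwarz, $\pi_1*\pi_1$ gives mass at least $1/(CT)$ to $\{|\xi_1|\le1/T,\ \xi_2\ge1/C\}$. On this set $|\int_0^Te^{it\xi_1}dt|^2\ge T^2/2$. Hence $\E|\nabla W_k(1,0)|^2\ge1/C$ for all $k$.
\end{proof}

All the variables in \eqref{eq:var} lie in the second Wiener chaos, where all moments are comparable. The Kolmogorov--Chentsov theorem on unit boxes and a union bound therefore give the following, for any fixed $\delta,p>0$. Overwhelmingly, for all $I\subset[0,k^p]$ and $|y|,|y'|\le k^p$,
\begin{align}
|\nabla W_k(I,y)|+|\nabla^2W_k(I,y)|&\le k^\delta\max(|I|^{1/4},|I|^{1/2}),\label{eq:sup1}\\
|W_k(I,y)-W_k(I,y')|&\le k^\delta|I|^{1/2}(1+|y-y'|)^{1/2-\alpha},\label{eq:sup2}
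\end{align}
where in \eqref{eq:sup2} the interval has integer endpoints. The same holds for $W$. Similarly, $H$ and its derivatives have variance $O(1/k)$, and the derivatives of $h$ have bounded moments. So, overwhelmingly,
\begin{equation}\label{eq:sup3}
|H|+|dH|\le k^{-2/5}\quad\text{and}\quad|d^2h|\le k^{1/4}\qquad\text{on }B(0,k^p)\subset\R^m .
\end{equation}

\subsection{A coupling}
We use the following consequence of a theorem of Zaitsev \cite{Zai}. Let $Y_1,\dots,Y_k$ be independent centred vectors in $\R^N$ with $|Y_i|\le b$, and let $t>0$. Then their sum can be coupled with a centred Gaussian vector $Y$ of the same covariance so that, for a universal $C$,
\begin{equation}\label{eq:zai}
\P\Big\{\Big|\sum Y_i-Y\Big|>t\Big\}\le CN^3\exp\big(-t/(CN^3b)\big).
\end{equation}

\begin{lemma}\label{lem:couple}
There is $\delta_0\in(0,1)$ such that, with $R=k^{\delta_0}$, the processes $W_k$ and $W$ can be coupled so that overwhelmingly $|\nabla W_k-\nabla W|\le1/R$ on $[0,R]\times B(0,R)$.
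\end{lemma}

\begin{proof}
By \eqref{eq:sup1} with $\delta=\delta_0$, it suffices to achieve accuracy $R^{-2}$ on a grid of mesh $R^{-10}$. The values of $\nabla W_k$ on the grid form a vector of dimension $N\le CR^{11m}$. This vector is a sum of $k$ independent second chaos vectors, each of $L^2$ norm at most $(CNR/k)^{1/2}\le k^{-1/3}$ if $\delta_0$ is small.

Truncate the summands at norm $k^{-1/4}$. Overwhelmingly this changes nothing, and it alters means and covariances by $O(k^{-p})$ for every $p$. After centring, apply \eqref{eq:zai} with $t=k^{-1/8}$. The covariance matrix of the resulting Gaussian vector differs from that of $\nabla W$ on the grid by at most $CNR^3T^{-2\alpha}$ in operator norm. Their square roots thus differ by at most the square root of this quantity. Realising both Gaussian vectors from one standard vector, we overwhelmingly get a total error of at most $Ck^{-1/8}+CNR^{3/2}T^{-\alpha}\log k$. For small $\delta_0$ this is less than $R^{-2}$.
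\end{proof}

\subsection{The ground state}
For an $H^1$ path $y$ on $I=[s_0,s_1]$, let $\int_IW(ds,y)$ be the limit of the Riemann sums $\sum W([t_i,t_{i+1}],y(t_i))$. As in \cite{EKMS}, summation by parts defines it for all paths at once:
\begin{equation}\label{eq:parts}
\int_IW(ds,y)=W(I,y(s_0))+\int_I\nabla W([s,s_1],y(s))\cdot\dot y(s)\,ds .
\end{equation}
The same applies to $W_k$. For paths on $[0,S]$ we define
\begin{equation}\label{eq:E}
\cA(y)=\int_0^SW(ds,y)-\frac12\int_0^S|\dot y|^2ds,\qquad \cE=\sup_{S>0}\frac1S\,\E\sup_{y(0)=y(S)=0}\cA(y).
\end{equation}
By superadditivity the supremum over $S$ is also the limit as $S\to\infty$. Thus $-\cE$ is the ground state energy per unit time of a directed polymer.

\begin{lemma}\label{lem:poly}
We have $0<\cE<\infty$. For each $\eps>0$ there are $\theta\in(0,1/4)$ and $C$ such that, for $S\ge1$,
\[
\P\Big\{\sup_{y(0)=0}\Big[\cA(y)+\theta\int_0^S|\dot y|^2\Big]>(\cE+\eps)S\Big\}\le C\exp(-S^{2\alpha}/C).
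\]
\end{lemma}

\begin{proof}
The derivative of $\cA$ at the zero path, in a direction $y$ vanishing at both ends, is $-\int\nabla W(s,0)\cdot\dot y\,ds$. By Lemma \ref{lem:cov}, $\nabla W(\cdot,0)$ is a nonzero Brownian motion. So the zero path is almost surely not optimal, and $\cE>0$.

Let $\cP_K$ be the set of paths with $y(0)=0$ and $\int|\dot y|^2\le K^2S$. The canonical distance of the Gaussian process $\int W(ds,y)$ is $(\int\Gamma(y-y')\,ds)^{1/2}$, and $\Gamma(y)\le C\min(|y|^2,|y|^{1-2\alpha})$ by \eqref{eq:var}. By Jensen's inequality, paths at root mean square distance $u$ are at canonical distance at most $C\sqrt S\min(u,u^{1/2-\alpha})$. The entropy bound for Sobolev balls \cite{BS} gives a $u$-net of $\cP_K$, in root mean square, of size $\exp(CKS/u)$. Dudley's inequality now yields
\[
\E\sup_{\cP_K}\int W(ds,y)\le C\sum_{u\in2^{\mathbb Z}}\sqrt S\min(u,u^{1/2-\alpha})\sqrt{KS/u}\le C\sqrt K\,S .
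\]
Paths in $\cP_K$ stay in $B(0,KS)$, so the variances are at most $CS(KS)^{1-2\alpha}$. By Gaussian concentration, for $K$ at least a large constant $K_0$ and for $x\ge0$,
\[
\P\Big\{\sup_{\cP_{2K}}\int W(ds,y)>\frac{K^2S}4+x\Big\}\le\exp\Big(-\frac{(K^2S+x)^2}{CS(KS)^{1-2\alpha}}\Big).
\]
Sum over $K=2^jK_0$. Integration in $x$ then gives $\E\sup_{y(0)=0}\cA\le CS$, and so $\cE<\infty$. Taking $x=0$ shows that, outside an event of probability $C\exp(-S^{2\alpha}/C)$, every path from $0$ that is not in $\cP_{K_0}$ has $\cA(y)+\frac14\int|\dot y|^2\le0$.

Next we show that $G=\sup_{\cP_{K_0}}\cA$ has mean at most $\cE S$. Fix a measurable rule that selects a nearly optimal path. Apply it on $n$ consecutive time intervals of length $S$, each time starting from the current position, and use the mirror image of the rule on every second interval. The increments of $W$ seen from the current position form an independent copy of $W$, and the first term in \eqref{eq:parts} has mean zero. So each interval contributes nearly $\E G$ to the mean of $\cA$. The displacements are independent and bounded, and their means cancel in pairs, so the final position has second moment $O(n)$. Returning linearly to $0$ in time $\sqrt n$ has mean cost $O(\sqrt n)$. Compare with \eqref{eq:E} at time $nS+\sqrt n$, and let $n\to\infty$. This gives $\E G\le\cE S$.

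By concentration, $G\le(\cE+\eps/2)S$ outside an event of probability $\exp(-S^{2\alpha}/C)$. It remains to choose $\theta\le\eps/(2K_0^2)$.
\end{proof}

\section{The asymptotics of $\mu_k$}\label{sec:law}

\begin{theorem}\label{thm:law}
Let $m\ge2$, and let $F$ be a smooth, centred, stationary, isotropic Gaussian process on $\R^m$ satisfying \eqref{eq:F}. Then
\[
\lim_{k\to\infty}k^{2/3}(1-\mu_k)=\cE\in(0,\infty),
\]
where $\cE$ is defined by \eqref{eq:Gamma} and \eqref{eq:E}.
\end{theorem}

\begin{proof}
Let $\cA_k$ be defined like $\cA$, with $W_k$ in place of $W$. To a path $y$ on $[0,S]$ we associate the curve $t\mapsto(t,y(t/T))$, $0\le t\le L=TS$. Its slope is $v=\dot y/T$, and its image under $h$ has length $\int_0^L\sqrt{1+q}\,dt$, where
\begin{equation}\label{eq:q}
q=H_{11}+|v|^2+O\big(|H|(|v|+|v|^2)\big).
\end{equation}
The scaling was chosen so that
\begin{equation}\label{eq:scaling}
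\frac12\int_0^L(H_{11}+|v|^2)\,dt=\frac12\int_0^LH_{11}(t,0)\,dt-\frac1T\cA_k(y).
\end{equation}

\smallskip\noindent\emph{The upper bound on $\mu_k$.}
Fix $S$ and $K$, and let $G_k\ge0$ be the supremum of $\cA_k$ over $K$-Lipschitz paths vanishing at both ends. The moment bounds behind \eqref{eq:sup3} give $\E\sup|H|=O(k^{-2/5})=o(1/T)$ on the region these curves can visit. Use $\sqrt{1+q}\le1+q/2$ and take expectations. By \eqref{eq:mu}, \eqref{eq:q} and \eqref{eq:scaling},
\[
\mu_kTS\le TS-T^{-1}\big(\E G_k+o(1)\big).
\]
By Lemma \ref{lem:couple} and \eqref{eq:parts}, $G_k$ converges in law to the corresponding supremum of $\cA$. Apply Fatou's lemma, let $K\to\infty$, and take the supremum over $S$. We obtain $\liminf T^2(1-\mu_k)\ge\cE$.

\smallskip\noindent\emph{The polymer at a polynomial scale.}
Fix $\eps>0$, and take $\theta$ from Lemma \ref{lem:poly} and $R$ from Lemma \ref{lem:couple}. Let $S$ and $S_0$ be powers of two with $k^{1/\alpha}\le S<2k^{1/\alpha}$ and $\sqrt R/2<S_0\le\sqrt R$, and let $L=TS$. We use \eqref{eq:sup1} and \eqref{eq:sup2} with $k^\delta\le S_0^{\alpha/2}$. We claim that overwhelmingly every path with $y(0)=0$ and $|y|\le L$ satisfies
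\begin{equation}\label{eq:claim}
\cA_k(y)+\frac\theta2\int_0^S|\dot y|^2\le(\cE+2\eps)S .
\end{equation}

For a dyadic interval $I$, let $y_I$ be the value of $y$ at its left endpoint. When $|I|=S_0$, put
\[
Q_I(y)=\int_IW_k(ds,y)-W_k(I,y_I)-\Big(\frac12-\theta\Big)\int_I|\dot y|^2 .
\]
By \eqref{eq:parts}, $Q_I$ involves only time increments of $\nabla W_k$, whose law is invariant under translations in $s$ and $y$.

If $\int_I|\dot y|>S_0^2$, then $\int_I|\dot y|^2\ge S_0\int_I|\dot y|$, and \eqref{eq:sup1} gives $Q_I\le0$. Otherwise, translate the path so that $y_I$ lies in a fixed $S_0^{-3}$-net of $B(0,L)$. By \eqref{eq:sup1} this changes $Q_I$ by at most $1$. For a given interval and net point, Lemma \ref{lem:couple} lets us replace $W_k$ by $W$ at a cost of at most $2$, and Lemma \ref{lem:poly} then applies. There are polynomially many intervals and net points. So, overwhelmingly,
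\begin{equation}\label{eq:QI}
Q_I(y)\le(\cE+\eps)S_0+3\quad\text{for all $I$ and $y$.}
\end{equation}

It remains to bound $\Sigma_{S_0}$, where $\Sigma_\ell=\sum_{|I|=\ell}W_k(I,y_I)$. Note that $\Sigma_S=W_k(S,0)=0$. The difference $\Sigma_\ell-\Sigma_{2\ell}$ is a sum of $S/(2\ell)$ terms $W_k(I,y_I)-W_k(I,y_{I'})$, where $I'$ and $I$ are the left and right halves of an interval of length $2\ell$. With $K=S^{-1}\int_0^S|\dot y|$, the average of $|y_I-y_{I'}|$ is at most $2K\ell$. By \eqref{eq:sup2} and concavity,
\[
|\Sigma_\ell-\Sigma_{2\ell}|\le S_0^{\alpha/2}\,S\,\ell^{-1/2}(1+2K\ell)^{1/2-\alpha}\le CS_0^{\alpha/2}\ell^{-\alpha}(1+K)S .
\]
Summing over $\ell\ge S_0$ gives $|\Sigma_{S_0}|\le CS_0^{-\alpha/2}(S+\int|\dot y|^2)$. Together with \eqref{eq:QI}, this proves \eqref{eq:claim} for large $k$.

\smallskip\noindent\emph{Geodesics are graphs.}
Assume \eqref{eq:sup3} on $B(0,3L)$. Then $D(0,Le_1)$ is attained by a smooth geodesic in $B(0,2L)$. Its Euclidean curvature is $O(k^{-2/5})$, and by minimality each subarc has Euclidean length at most $1+Ck^{-2/5}$ times its chord. When a subarc is bisected, the chords of the halves therefore make angles $O(k^{-1/5})$ with the chord of the whole. After $O(\log k)$ bisections the arcs have length at most $1$, and the curvature bound controls their tangents. So the geodesic is a graph over $[0,L]$, with slope $|v|=O(k^{-1/5}\log k)$.

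For large $k$, the inequality $\sqrt{1+q}\ge1+q/2-q^2$ and \eqref{eq:q} now give
\[
\sqrt{1+q}\ge1+\tfrac12(H_{11}+|v|^2)-\tfrac\theta2|v|^2-C_\theta k^{-4/5}.
\]
The integral $\int_0^LH_{11}(t,0)\,dt$ has variance at most $CL^{2-2\alpha}/k\le CL^2k^{-3}$, so overwhelmingly its absolute value is at most $L/k$. Since $k^{-4/5}=o(T^{-2})$, we conclude from \eqref{eq:scaling} and \eqref{eq:claim} that overwhelmingly
\begin{equation}\label{eq:finite}
D(0,Le_1)\ge L\big(1-(\cE+3\eps)T^{-2}\big).
\end{equation}

\smallskip\noindent\emph{The lower bound on $\mu_k$.}
We verify \eqref{eq:crit} with
\[
a=1-(\cE+4\eps)T^{-2},\qquad b=1+\frac1k,\qquad c=\frac1{4k},\qquad r=k^{-2},\qquad J=4k^2 .
\]
Take $n_0$ of the order of a fixed power of $k$, so large that $L/n_0+C_0Jr^{-m}n_0^{-\beta}\le k^{-2}$. Overwhelmingly, \eqref{eq:sup3} holds on $B(0,3n_0)$, and $D\ge aL$ for all pairs at distance $L$ in $B(0,2n_0)$. The second assertion follows from \eqref{eq:finite}, isotropy and a union bound over a $1$-net of such pairs. We work on this event. Following a path through successive displacements of size $L$ gives
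\begin{equation}\label{eq:long}
D(x,x')\ge a|x-x'|-L\qquad\text{for }|x|\le1,\ |x-x'|\le n_0 .
\end{equation}

Consider a step $(x,x')$ of a chain. By \eqref{eq:sup3} we have $1/2\le D(x,x')\le2$, and any $p,p'\in B(x,1)$ at distance $r$ satisfy
\[
|h(p)-h(p')|\ge\max\big(r/2,\ D(p,p')-2r^2k^{1/4}\big).
\]
Follow a path admissible for $\tau(x,x')$ through successive displacements of size $r$. If there are at least $J$ of them, then $V_J\ge2$. If there are fewer, then $V_J\ge D(x,x')-4r-2Jr^2k^{1/4}$. In both cases $V_J\ge D(x,x')-k^{-3/2}$ for large $k$, and hence $b\tau(x,x')\ge D(x,x')+c$.

With \eqref{eq:long}, this shows that overwhelmingly $Z_{n_0}(0)\le L$. Since always $Z_{n_0}(0)\le2n_0$, condition \eqref{eq:crit} holds for large $k$. Lemma \ref{lem:crit} gives $(1+1/k)\mu_k\ge a$, and so $\limsup T^2(1-\mu_k)\le\cE+4\eps$. As $\eps$ was arbitrary, the theorem follows.
\end{proof}

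Since $\mu_k<1$ for every $k$, the two theorems together determine the dimension needed for a given accuracy.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $k(\eps)$ be the least $k$ for which the high frequency limit of $D_\lambda$ is at least $(1-\eps)d_g$. Then $k(\eps)\sim(\cE/\eps)^{3/2}$ as $\eps\to0$.
\end{corollary}

\end{document}
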